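# Limits of Coresets for Signed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Every distribution has a coreset of size near-linear in $k$ that preserves its earth mover's distance to all $k$-sparse distributions. We ask whether this remains true when the data may carry negative mass, as happens when $k$ capacitated centers are added to many existing ones. It does not. For every $\varepsilon<1$ there is a constant $k$ for which coresets need $\Omega(n)$ points, whereas $k$ points suffice at $\varepsilon=1$. The failure extends to all data structures: in Euclidean space, with one new center and with the dimension and $1/\varepsilon$ polylogarithmic in $n$, every sketch needs $n^{1-\delta}$ bits. We also give a Euclidean sketch whose size is logarithmic in $n$ and exponential in $\mathrm{poly}(k/\varepsilon)$. An exponential dependence on a power of $1/\varepsilon$ is thus necessary and sufficient.

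The main idea is that reassigning clients among existing facilities can carry out a reversible computation. The new center supplies the input, and the transportation cost reveals the value of an arbitrary Boolean function.

## 1 Introduction

We study capacitated $k$-MEDIANS in a metric space $(M,\rho)$ in which some facilities are already open. A measure $p$ describes the clients, and a measure $p'$ of smaller total mass describes the capacities of the existing facilities. Both may have large support. A query $q$ places $k$ new centers whose capacities cover the shortfall, and its cost is the earth mover's distance $\mathrm{EMD}(p,p'+q)$. This is fair clustering with one group and prescribed cluster sizes, where all but $k$ of the centers are fixed in advance.

The case $p'=0$ is well understood. In, Li and Wu [11] treat the data and the centers as distributions and obtain coresets of size near-linear in $k$. Prabhu, Schwiegelshohn, Shyam and Waingarten [17] prove the optimal bound $O(k\varepsilon^{-2}\log n)$ in $n$-point metrics. Prabhu, Schwiegelshohn and Shyam [16] obtain $\tilde O(k\varepsilon^{-3})$ in Euclidean spaces.

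The distributional formulation of [11] suggests a further question. The earth mover's distance depends only on the difference of its arguments, so their definition of a coreset still makes sense for the signed measure $p-p'$. They use the fact that coresets can be added. *Does a difference of two distributions also have a small coreset?* The known bounds do not help, since counting the existing facilities as centers makes $k$ as large as the input. To our knowledge, the question has not been considered before.

**Our Contributions** We answer it negatively and find the exact accuracy at which coresets break down. We then show that every data structure must be nearly as large as the input, in a regime where nonnegative data has coresets of polylogarithmic size. Finally, we show what survives: in Euclidean spaces, the dependence on $n$ can be traded for an exponential dependence on $k/\varepsilon$. At fixed accuracy, general metrics admit no sketch of polylogarithmic size.

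### 1.1 Preliminaries

All measures have finite support. For a signed measure $\sigma=\sigma^+-\sigma^-$ of total mass zero, let $\|\sigma\|=\mathrm{EMD}(\sigma^+,\sigma^-)$. It is standard that this is a norm, and that $\mathrm{EMD}(\alpha,\beta)=\|\alpha-\beta\|$ for all nonnegative $\alpha,\beta$ of equal mass. We write $|\cdot|_1$ for the $\ell_1$-norm.

A *signed distribution* is a signed measure $\mu$ of total mass $1$. A *$k$-query* is a probability distribution $q$ on at most $k$ points, and $\mathrm{cost}(\mu,q)=\|\mu-q\|$. A *unit instance* consists of clients of unit demand and facilities of unit capacity, with $\kappa>0$ more clients than facilities. We identify it with the signed distribution that puts $1/\kappa$ on each client and $-1/\kappa$ on each facility.

**Definition 1.1** (Coreset). A signed distribution $\widehat\mu$ on $M$ is an *$(\varepsilon,k)$-coreset* of $\mu$ if $\mathrm{cost}(\widehat\mu,q)\in(1\pm\varepsilon)\,\mathrm{cost}(\mu,q)$ for every $k$-query $q$. Its size is $|\mathrm{supp}(\widehat\mu)|$.

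**Definition 1.2** (Sketch). An *$(\varepsilon,k)$-sketch* consists of an encoder and a decoder that know $(M,\rho)$ and share random bits. The encoder maps a unit instance $\mu$ to a bit string. Given this string and any $k$-query $q$, the decoder returns a value in $(1\pm\varepsilon)\,\mathrm{cost}(\mu,q)$ with probability at least $2/3$.

**Fact 1.** *In a finite metric space, every signed distribution has a $(1,k)$-coreset of size at most $k$.*

Indeed, a cheapest $k$-query $q^*$ satisfies $\|q^*-q\|\le\mathrm{cost}(\mu,q^*)+\mathrm{cost}(\mu,q)\le2\,\mathrm{cost}(\mu,q)$.

The next fact is the usual consequence of Fano's inequality, since $1-H(1/3)>1/13$.

**Fact 2** (Indexing). *If each bit of an arbitrary $f\in\{0,1\}^T$ can be recovered with probability $2/3$ from a message and shared randomness, then the message has at least $T/13$ bits.*

### 1.2 Our Results

Our first theorem shows that the accuracy in Fact 1 cannot be improved without keeping a constant fraction of the data.

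**Theorem 3.** *For every $\varepsilon\in(0,1)$ there are $k$ and $\gamma>0$ such that, for infinitely many $n$, some unit instance in an $n$-point metric space has no $(\varepsilon,k)$-coreset of size at most $\gamma n$.*

The coreset may use any points of the space and any real weights. Our second theorem covers all summaries, and needs only one new center.

**Theorem 4.** *For every $\delta>0$ there is a constant $C$ such that the following holds for infinitely many $n$, with some $d,\Delta,\varepsilon^{-1}\le\log^Cn$. Every $(\varepsilon,1)$-sketch for unit instances with at most $n$ points in the Euclidean grid $[\Delta]^d$ uses at least $n^{1-\delta}$ bits.*

Without facilities, the same parameters allow coresets of size $\mathrm{polylog}(n)$. With facilities, we have the following upper bound.

**Theorem 5.** *Unit instances with at most $n$ points in $[\Delta]^d$ have a deterministic $(\varepsilon,k)$-sketch, valid for centers anywhere in $\mathbb R^d$, that uses*
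$$\mathrm{poly}(k/\varepsilon)\cdot d\log(n\Delta)+2^{\mathrm{poly}(k/\varepsilon)}\quad\text{bits}.$$

By Theorem 4, the last term cannot be reduced to $\exp(\varepsilon^{-o(1)})$, even for $k=1$. For fixed $k$ and $\varepsilon$, however, this sketch takes the space of a constant number of points. General metrics behave differently.

**Theorem 6.** *There is an absolute constant $\varepsilon_0>0$ such that, for infinitely many $n$, every $(\varepsilon_0,1)$-sketch for a certain $n$-point metric space uses $\exp(\Omega((\log\log n)^2/\log\log\log n))$ bits. This exceeds every power of $\log n$.*

We do not determine the best power of $1/\varepsilon$ in the exponent of Theorem 5, or the best dependence on $k$ at fixed $\varepsilon$. We also do not know whether Theorem 6 is tight.

## 2 Technical Overview

For Theorem 3, we put clients and facilities on two adjacent layers of $\mathbb Z^t$. Each coordinate direction matches the facilities to clients and leaves one face of the client layer unserved. The $t$ faces give $t$ queries, and the data is about half as far from each query as the queries are from one another.

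The only thing that brings a signed distribution so close to all the queries is a saving of one unit on certain short client–facility pairs. Each such pair helps only one query, so a typical point needs partners in many directions. After a random lift, every small set of points induces a graph that is nearly a forest. It has too few such pairs, and the factor $2$ is lost.

For Theorem 4, facilities are the vertices of a graph and clients are its edges. The new center absorbs a chosen set of edges, and every remaining edge seeks one of its endpoints. The cost rises when a component has more edges than vertices. If the graph consists of layers joined by matchings, the center selects a sequence of permutations, and the cost tests their product.

The difficulty is that an approximate answer does not notice a single path. The computation must therefore give the right result from every starting state, with no initialized memory. Summing a low-degree polynomial along a line does exactly this. It stores an arbitrary table of $2^m$ bits in a graph of depth $\mathrm{poly}(m)$ and size only slightly above $2^m$.

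For Theorem 5, we write the data as a good $k$-query plus a sum of dipoles. A center can be replaced by any point with nearly the same distances to all but a small fraction of the dipoles, counted by cost. In Euclidean space this leaves boundedly many relevant directions and scales, and we tabulate the answers.

## 3 Related Work

**Summaries for EMD** The coresets of [11, 16, 17] require nonnegative data. Sparse recovery under EMD [12] seeks one good sparse approximation rather than the cost of every query. The lower bounds of [1] compare two large sets, whereas the query in Theorems 4 and 6 is a single point. In Theorem 5, describing a point by its projection onto a subspace and its distance from it is an idea of Sohler and Woodruff [18].

**Summaries of Flows and Matchings** Exponential lower bounds are known for storing all terminal cut values or flow values *exactly* [14, 2]. We need gaps that survive approximation. Encoding bits in the components of a union of matchings goes back to Verbin and Yu [19]. The use of Ruzsa–Szemerédi graphs to let a query select a matching follows Goel, Kapralov and Khanna [10].

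**Computing without Clean Memory** The identity in Lemma 9 is the random self-reduction of Beaver and Feigenbaum [3], which also underlies polynomial-based private information retrieval [5]. Running such a computation reversibly on uninitialized registers is the theme of catalytic computation [4, 6]. In particular, Potechin [15] showed that every Boolean function has branching programs of linear amortized size. Our contribution here is to realize such programs as Euclidean transportation costs.

## 4 Proof of Theorem 3

**The Instance** Fix a large integer $t$, and let $N=t^3$ and $\eta=1/(2t)$. Let $U$ and $W$ consist of the vectors in $\mathbb Z_{\ge0}^t$ with coordinate sums $N$ and $N-1$, respectively. The *base graph* joins each $w\in W$ to $w+e_j\in U$ by an edge of color $j$, for every $j\in[t]$. Color $j$ matches $W$ perfectly to $U\setminus U_j$, where $U_j=\{z\in U:z_j=0\}$. Put
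$$k=|U_j|=\binom{N+t-2}{t-2},\qquad\text{so that}\qquad |W|=\binom{N+t-2}{t-1}=\frac{kN}{t-1}.$$

An *$h$-lift* has vertex set $M=(U\cup W)\times[h]$. It replaces each base edge by a perfect matching of the same color between the two fibers. The following standard estimate is proved in Section A.

**Lemma 7.** *There is $\beta=\beta(t)>0$ such that, for every $h$, some $h$-lift $\Gamma$ has the property that any $s\le\beta h$ vertices span at most $(1+\eta)s$ edges.*

Fix such a lift and let $n=|M|$. Write $z(x)$ for the base vertex of $x$ and $d_\Gamma$ for the graph distance. Define
$$\rho(x,y)=\max\big\{|z(x)-z(y)|_1,\ \min(d_\Gamma(x,y),t)\big\}.$$
This is an integer-valued metric, since it is the maximum of a pseudometric and a metric. Edges have length $1$, and fibers have diameter at most $t$.

Let $\mu$ have clients $U\times[h]$ and facilities $W\times[h]$, so that $\kappa=kh$. Let $q_j$ be uniform on $U_j\times\{1\}$. Use the edges of color $j$, and move the remaining clients within their fibers. This gives
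$$\mathrm{cost}(\mu,q_j)\le\frac N{t-1}+t.\tag{1}$$

**Potentials** Define $g_j(x)=2z_j(x)-\frac2t|z(x)|_1$. Then $\sum_jg_j=0$, and $g_j=-2N/t$ on $\mathrm{supp}(q_j)$. Call an ordered pair $(x,y)$ *$j$-special* if $\Gamma$ has a simple path from $x$ to $y$, of length less than $t$, whose first and last edges have color $j$.

**Lemma 8.** *For all $x,y\in M$ and $j\in[t]$,*
$$g_j(x)-g_j(y)\le(1+1/t)\,\rho(x,y)+\mathbf 1[(x,y)\text{ is }j\text{-special}].$$

*Proof.* Let $D=z(x)-z(y)$ and $\Sigma=\sum_iD_i\in\{-1,0,1\}$. Since $2D_j\le|D|_1+\Sigma$,
$$g_j(x)-g_j(y)=2D_j-2\Sigma/t\le\rho(x,y)+(1-2/t)\Sigma.$$
This proves the claim if $\Sigma\le0$ or $\rho(x,y)\ge t$. The claim also holds if $\Sigma=1$ and $2D_j\le\rho(x,y)$.

In the remaining case, $x$ is a client, $y$ is a facility, $\rho(x,y)<t$, and $d_\Gamma(x,y)\le\rho(x,y)\le2D_j-1$. A shortest path from $x$ to $y$ alternately decreases and increases a coordinate, and it begins and ends with a decrease. It has at most $D_j$ decreasing steps and lowers coordinate $j$ by $D_j$. All its decreasing steps therefore have color $j$. The pair is $j$-special, and the displayed bound gives the claim. □

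*Proof of Theorem 3.* Let $\gamma=\beta/(2t^{t+1}|U\cup W|)$, and let $\widehat\mu$ be a signed distribution on at most $\gamma n$ points. Let $S$ contain the vertices within graph distance $t$ of $\mathrm{supp}(\widehat\mu)\cup(U\times\{1\})$. Degrees are at most $t$, so $|S|\le t^{t+1}(\gamma n+|U|)\le\beta h$ for large $h$.

By Lemma 7 and the fractional form of Hall's theorem, we can split one unit for each edge of $\Gamma[S]$ between its endpoints so that each vertex receives at most $1+\eta$. Let $\theta_j(x)\in[0,1]$ be the amount that $x$ receives from its edge of color $j$, or $0$ if $\Gamma[S]$ has no such edge. Then $\sum_j\theta_j(x)\le2$.

Put $\sigma_j=\widehat\mu-q_j$, and let $(x,y)$ be a $j$-special pair in its support. The witnessing path lies in $S$ and has $a<t$ edges. Its interior vertices receive at most $(a-1)(1+\eta)$ of these $a$ units. Hence
$$\theta_j(x)+\theta_j(y)\ge1-(a-1)\eta\ge\tfrac12 .$$
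An optimal plan from $\sigma_j^+$ to $\sigma_j^-$ therefore moves mass at most
$$2\sum_x|\sigma_j(x)|\theta_j(x)\le2\sum_x|\widehat\mu(x)|\theta_j(x)+2$$
along $j$-special pairs.

Let $B=\max_j\|\sigma_j\|$. Integrating Lemma 8 against these plans and summing over $j$ gives
$$2N=\sum_j\sum_xg_j(x)\sigma_j(x)\le(t+1)B+4|\widehat\mu|_1+2t.$$
Distinct points are at distance at least $1$, so $|\widehat\mu|_1\le|\sigma_1|_1+1\le2B+1$. It follows that
$$\max_j\mathrm{cost}(\widehat\mu,q_j)=B\ge\frac{2N-2t-4}{t+9}.$$
As $N=t^3$, the ratio of this bound to (1) tends to $2$ with $t$. Choose $t$ so that the ratio exceeds $1+\varepsilon$. Then $\widehat\mu$ is not an $(\varepsilon,k)$-coreset. □

## 5 Proof of Theorem 4

We first compute an arbitrary Boolean function by a short sequence of permutations. We then turn that sequence into a Euclidean instance.

Assume $\delta<1$, fix $c\ge4/\delta$, and let $v$ be a large integer. Put $s=\lceil c\log_2v\rceil$ and $m=vs$, and choose a prime $r$ with $v2^s<r\le2v2^s$. Let
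$$\Omega=\mathbb F_r^v\times\mathbb F_r,\qquad \ell=(r-1)(2m+3).$$
Note that $m$, $r$ and $\ell$ are all $v^{O(c)}$.

### 5.1 A Reversible Program

Given $f:\{0,1\}^m\to\{0,1\}$ and an input $x\in\{0,1\}^m$, we allow three kinds of steps. Each is a permutation of $\Omega$.

- A *fixed step* depends on neither $f$ nor $x$.
- A *switch* applies one of two fixed permutations, according to one bit $x_i$.
- A *lookup* maps $(y,b)$ to $(y,b-P(y))$, where $P:\mathbb F_r^v\to\mathbb F_r$ depends only on $f$.

**Lemma 9.** *There is a sequence of $\ell$ steps, depending on $f$ only through $P$, whose composition is $(y,b)\mapsto(y,b+f(x))$.*

*Proof.* Read $x$ as $v$ binary numbers of $s$ bits each. This is a bijection onto $\{0,\dots,2^s-1\}^v\subseteq\mathbb F_r^v$, of the form $\xi(x)=\sum_ix_iu_i$ with fixed vectors $u_i$. By interpolation, there is a polynomial $P$ of total degree at most $v(2^s-1)\le r-2$ with $P(\xi(x))=f(x)$ for all $x$.

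For each nonzero $\lambda\in\mathbb F_r$, do the following:

1. Multiply $y$ by $\lambda$.
2. Add $\xi(x)$ to $y$, using $m$ switches.
3. Perform a lookup.
4. Subtract $\xi(x)$ from $y$, using $m$ switches.
5. Divide $y$ by $\lambda$.

These $2m+3$ steps restore $y$ and subtract $P(\xi(x)+\lambda y)$ from $b$. A univariate polynomial of degree at most $r-2$ sums to zero over $\mathbb F_r$. For every $y$, the total change in $b$ is therefore
$$-\sum_{\lambda\ne0}P(\xi(x)+\lambda y)=P(\xi(x))=f(x).\qquad\square$$

### 5.2 From Programs to Transportation

**The Graph** The facilities are the vertices $\{0,\dots,\ell\}\times\Omega$. The *potential clients* are the following edges, where step $a$ joins layer $a-1$ to layer $a$.

- A fixed step contributes the matching defined by its permutation.
- A switch on $x_i$ contributes both of its matchings, labeled $(i,0)$ and $(i,1)$.
- A lookup contributes all edges from $(y,b)$ to $(y,b')$.
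- There is a loop at every $(y,0)$ in layer $0$, and at every $(y,b)$ with $b\ne0$ in layer $\ell$.

This graph does not depend on $f$. The instance $\mu_f$ contains all facilities and all potential clients, except the lookup edges with $b'\ne b-P(y)$. Its number of clients, $K\le(2\ell+1)|\Omega|$, is also independent of $f$.

For an input $x$, call a client *off* if it is labeled $(i,1-x_i)$ for some $i$, and *on* otherwise. The on clients form $|\Omega|$ disjoint paths that trace the program, together with $|\Omega|$ loops. They are exactly as numerous as the facilities. The number of off clients thus equals the surplus $\kappa$.

**The Embedding** Take one coordinate for each vertex, one for each label, and $m+1$ padding coordinates. All points are $0/1$ vectors.

- A potential client has ones at its endpoints and at its label, if it has one. We pad it to weight $3$ using the first two padding coordinates.
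- A facility has ones at its own vertex and at the other $m-1$ padding coordinates.
- The center $c_x$ has ones at the $m$ labels $(i,1-x_i)$.

A client is at distance $\sqrt{m+1}$ from its endpoints, and also from $c_x$ if it is off. Call these pairs *near*. Every other distance from a client to a facility or a center is $\sqrt{m+3}$.

**Lemma 10.** *Let $L=K\sqrt{m+1}/\kappa$ and $\tau=1/(r(2\ell+1)(m+2))$. If $f(x)=0$, then $\mathrm{cost}(\mu_f,\delta_{c_x})=L$. If $f(x)=1$, then $\mathrm{cost}(\mu_f,\delta_{c_x})\ge(1+\tau)L$.*

*Proof.* Suppose $f(x)=0$. By Lemma 9, every path ends in its starting state, so it carries exactly one loop. Assign the loop to its vertex, and assign each edge of the path to its endpoint farther from the loop. Send the $\kappa$ off clients to $c_x$. Only near pairs are used, so the cost is $L$.

Suppose $f(x)=1$. Each of the $|\Omega|/r$ paths starting with $b=0$ now carries two loops. It has $\ell+2$ clients, and they are near only its $\ell+1$ facilities. Thus a fraction at least $|\Omega|/(rK)\ge1/(r(2\ell+1))$ of the demand travels $\sqrt{m+3}$. Finally, $\sqrt{(m+3)/(m+1)}\ge1+1/(m+2)$. □

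*Proof of Theorem 4.* Let $n$ be the total number of facilities, potential clients and centers. Then $2^m\le n=O(r\ell|\Omega|)$, and
$$\log_2n\le(v+1)\big(s+\log_2(2v)\big)+O(c\log v)\le(1+1/c+o(1))\,m.$$
Hence $2^m/13\ge n^{1-\delta}$ for large $v$. Moreover, $1/\tau\le(\log n)^{O(c)}$.

All distances among these $n$ points lie in $[1,\sqrt{2m}]$. Apply the Johnson–Lindenstrauss lemma [13], then scale and round. This embeds the points in $[\Delta]^d$ with distortion at most $1+\tau/10$, where $d=O(\tau^{-2}\log n)$ and $\Delta=\mathrm{poly}(md/\tau)$. The embedding does not depend on $f$.

Let $\varepsilon=\tau/10$. Since $(1+\tau/10)^2<(1-\tau/10)(1+\tau)$, a $(1\pm\varepsilon)$-approximate answer still distinguishes the two cases of Lemma 10. A sketch of $\mu_f$ therefore reveals any requested value $f(x)$ with probability $2/3$. By Fact 2, it has at least $2^m/13$ bits. □

## 6 Proof of Theorem 5

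We prove error $O(\varepsilon)$ for $\varepsilon\le1/8$, which suffices after rescaling. We work in $\mathbb R^{d+1}\supset\mathbb R^d$ and write $F(q)=\mathrm{cost}(\mu,q)$ and $X=\mathrm{supp}(\mu)$.

**Dipoles** Let $q^*$ be a cheapest $k$-query supported on $\mathrm{supp}(\mu^+)$. By the integrality of minimum-cost flows, we may take its masses to be multiples of $1/\kappa$. Moving each center of a query to the closest client it serves at most doubles the cost. Hence $F(q^*)\le2F(q)$ for every $k$-query $q$.

If $F(q^*)=0$, we store $q^*=\mu$. Otherwise, let $R$ be the least power of two with $R\ge F(q^*)$, so that $R\le4F(q)$ for every $k$-query $q$. Let $A=\mathrm{supp}(q^*)$ and $s(x)=\rho(x,A)$.

An optimal plan expresses $\mu-q^*$ as a sum of *dipoles* $w(\delta_x-\delta_y)$ with $x,y\in X$. Their costs $w\rho(x,y)$ add up to $F(q^*)$. Let $\pi(x)$ be the total cost of the dipoles with an endpoint at $x$. Then $\pi(X)\le2R$.

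**Directions** Start with $Y=A$. Let $V$ be the affine hull of $Y$, and let $x^\perp=x-\mathrm{proj}_V(x)$. Put $v_x=x^\perp/s(x)$ for $x\in X\setminus A$ and $v_x=0$ for $x\in A$. These vectors have length at most $1$. Let $Q=\sum_x\pi(x)v_xv_x^\top$.

If $Q$ has an eigenvalue above $\varepsilon^3R/k$, then
$$\sum_{x,y}\pi(x)\pi(y)\langle v_x,v_y\rangle^2=\mathrm{tr}(Q^2)>\varepsilon^6R^2/k^2.$$
Some $y\in X$ then has $\sum_x\pi(x)\langle v_x,v_y\rangle^2\ge\varepsilon^6R/(2k^2)$. Adding it to $Y$ lowers $\mathrm{tr}(Q)$ by at least this amount. The trace starts at no more than $2R$. After at most $4k^2\varepsilon^{-6}$ additions, all eigenvalues of $Q$ are therefore at most $\varepsilon^3R/k$.

**Scales** Call $(a,i)\in A\times\mathbb Z$ *busy* if the shell $\{x:\varepsilon2^i\le\rho(x,a)\le2^i/\varepsilon\}$ meets $A$ or has $\pi$-mass above $\varepsilon R/k$. A point lies in $O(\log\frac1\varepsilon)$ shells around each $a$, so there are $O(k^2\varepsilon^{-1}\log\frac1\varepsilon)$ busy pairs.

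For each busy pair, take an $\varepsilon2^i$-net, of size at most $(3/\varepsilon)^{|Y|}$, of the ball of radius $2^i$ around $a$ in $V+\mathbb Re_{d+1}$. Let $\mathcal N$ be the union of $A$ and these nets.

**Lemma 11.** *From $A$, $Y$ and the busy pairs, one can assign to each $c\in\mathbb R^d$ a point $c'\in\mathcal N$ and a number $h\ge0$ such that*
$$|\rho(x,c)-\rho(x,c')-h|\le4\varepsilon\,(\rho(x,c)+s(c))$$
*for all $x\in X\setminus Z_c$, where $Z_c\cap A=\emptyset$ and $\pi(Z_c)\le\varepsilon R/k$.*

*Proof.* If $c\in A$, take $c'=c$ and $h=0$. Otherwise, let $a\in A$ be closest to $c$, and choose $i$ with $2^{i-1}<s(c)\le2^i$.

Suppose $(a,i)$ is not busy. Take $c'=a$ and $h=s(c)$, and let $Z_c$ be the shell. By the triangle inequality, the error is at most $2\min(\rho(x,a),s(c))$. For points closer to $a$ than the shell, this is at most $4\varepsilon s(c)$. For points beyond the shell, it is at most $2\varepsilon\rho(x,a)\le2\varepsilon(\rho(x,c)+s(c))$.

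Suppose $(a,i)$ is busy. Let $\tilde c=\mathrm{proj}_V(c)+|c^\perp|e_{d+1}$, so that $\rho(\tilde c,a)=s(c)$. Take $h=0$ and a net point $c'$ within $2\varepsilon s(c)$ of $\tilde c$. Let
$$Z_c=\{x\in X:|\langle v_x,c^\perp\rangle|>\varepsilon|c^\perp|\}.$$
Markov's inequality and the bound on $Q$ give $\pi(Z_c)\le\varepsilon R/k$. For $x\in X\setminus Z_c$,
$$|\rho(x,c)^2-\rho(x,\tilde c)^2|=2|\langle x^\perp,c^\perp\rangle|\le2\varepsilon s(x)|c^\perp|.$$
Since $\rho(x,\tilde c)\ge|c^\perp|$, the two distances differ by at most $2\varepsilon s(x)\le2\varepsilon(\rho(x,c)+s(c))$. Passing from $\tilde c$ to $c'$ adds at most $2\varepsilon s(c)$. □

*Proof of Theorem 5.* Given $q=\sum_jw_j\delta_{c_j}$, apply Lemma 11 to each center. Put $q'=\sum_jw_j\delta_{c_j'}$ and $H=\sum_jw_jh_j$. We claim that
$$F(q')+H\in(1\pm O(\varepsilon))F(q).\tag{2}$$

Delete from $\mu$ all dipoles touching $Z=\bigcup_jZ_{c_j}$. The resulting signed distribution $\mu_0$ is supported on $X\setminus Z$, and $\|\mu-\mu_0\|\le\varepsilon R$. Consider any plan from $\mu_0^+$ to $\mu_0^-$ and to sinks of capacities $w_j$. Let $T$ be its cost with the sinks at the points $c_j$, and $T'$ its cost with the sinks at the points $c'_j$. Lemma 11 gives
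$$|T-T'-H|\le4\varepsilon\Big(T+\sum_jw_js(c_j)\Big).$$
Moreover, $\sum_jw_js(c_j)\le\|q-q^*\|\le3F(q)$. Minimizing over plans and using $R\le4F(q)$ proves (2).

It remains to approximate $F(q')$. If $\|q'-q^*\|>R/\varepsilon$, we use $\|q'-q^*\|$, whose error is at most $R=O(\varepsilon)F(q')$.

For each set of at most $k$ points of $\mathcal N$, the remaining queries on that set lie in a ball of radius $R/\varepsilon$ around $q^*$, in a normed space of dimension at most $2k$. They have an $\varepsilon R$-net of size at most $(3/\varepsilon^2)^{2k}$. At each net point we store $F$, rounded to a multiple of $\varepsilon R$, in $O(\log\frac1\varepsilon)$ bits. Since $F$ is $1$-Lipschitz, this determines $F(q')$ up to $2\varepsilon R$.

The table has at most $|\mathcal N|^k(3/\varepsilon^2)^{2k}=2^{\mathrm{poly}(k/\varepsilon)}$ entries. We also store $q^*$, $R$, $Y$ and the busy pairs, in $\mathrm{poly}(k/\varepsilon)\,d\log(n\Delta)$ bits. All nets are chosen by a fixed rule from these data, so the decoder can rebuild them. □

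## A Proof of Lemma 7

*Proof.* We use the classical first-moment argument, as in [8]. Choose the matchings independently and uniformly, and let $b=|U\cup W|$. Fix $s\le\beta h$, where $\beta\le1/6$, and put $r=\lfloor(1+\eta)s\rfloor+1$. Then $s\le r\le3s\le h/2$.

Any $r$ given pairs are all edges with probability at most $(2/h)^r$. An $s$-set contains at most $(es/2)^r$ sets of $r$ pairs. The probability that some $s$-set spans at least $r$ edges is therefore at most
$$\Big(\frac{ebh}s\Big)^s\Big(\frac{es}h\Big)^r\le\big(e^2b\,(e\beta)^\eta\big)^s.$$
For small enough $\beta$ this is at most $3^{-s}$. The sum over $s\ge1$ is at most $1/2$. □

## B Proof of Theorem 6

We use two published results.

- **Induced matchings [9].** There is a constant $c>0$ such that, for infinitely many $N$, some bipartite graph with $N$ vertices on each side has its edges partitioned into $t=N^{\Omega(1/\log\log N)}$ induced matchings $E_1,\dots,E_t$, each of size at least $cN$.
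- **Two-server private information retrieval [7].** For every $t$ there are $h=\exp(O(\sqrt{\log t\log\log t}))$, vectors $u_1,\dots,u_t\in\mathbb Z_6^h$, an alphabet $\Sigma$ of size $2^{O(h)}$, and a function $\mathrm{Dec}$ with the following property. Each $f\in\{0,1\}^t$ has an answer function $a_f:\mathbb Z_6^h\to\Sigma$ such that $\mathrm{Dec}(j,z,a_f(z),a_f(z+u_j))=f_j$ for all $j$ and $z$.

*Proof.* For each vertex $w$ of the graph, each $z\in\mathbb Z_6^h$ and each $\alpha\in\Sigma$, create a point $(w,z,\alpha)$. It is an *ordinary client* if $w$ is on the left, and a facility otherwise. Give each facility its own *pendant client*, and add centers $c_1,\dots,c_t$. Let $V_j$ be the set of vertices covered by $E_j$. The following pairs are at distance $1$, and all others are at distance $2$:

- $(w,z,\alpha)$ and $(w',z+u_j,\alpha')$, where $w$ is on the left, $ww'\in E_j$ and $\mathrm{Dec}(j,z,\alpha,\alpha')=1$;
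- a facility and its pendant client;
- $c_j$ and an ordinary client over a vertex outside $V_j$;
- $c_j$ and the pendant client of a facility over a vertex in $V_j$.

This is a metric, and it does not depend on $f$.

The instance $\mu_f$ consists of the points with $\alpha=a_f(z)$, together with the pendant clients of its facilities. It has $2N6^h$ clients and $N6^h$ facilities. Exactly $\kappa=N6^h$ of its clients are at distance $1$ from $c_j$.

Suppose $f_j=1$. Send those clients to $c_j$, the other ordinary clients along $E_j$, and the other pendant clients to their own facilities. Every client travels distance $1$, so $\mathrm{cost}(\mu_f,\delta_{c_j})=2$.

Suppose $f_j=0$. The center and the facilities over $V_j$ have total capacity at least $(1+c)\kappa$. Since $E_j$ is induced, the only clients at distance $1$ from them are the $\kappa$ clients at distance $1$ from $c_j$. Hence $\mathrm{cost}(\mu_f,\delta_{c_j})\ge2+c$.

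With $\varepsilon_0=c/10$, a sketch distinguishes the two cases, so it has at least $t/13$ bits by Fact 2. The space has $n\le N2^{O(h)}+t$ points, and $\log N=O(\log t\log\log t)$. Thus $\log\log n=O(\sqrt{\log t\log\log t})$, which gives $\log t=\Omega((\log\log n)^2/\log\log\log n)$. □
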